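# A short proof of the characterization of approachability with bounded memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lehrer and Solan (2009) proved that three properties of a closed set are equivalent: containing a convex approachable set, being approachable with bounded recall, and being approachable with finite automata. We give a short proof. The main observation is that the convex set can be read off the automaton. It is the closed convex hull of the long-run payoffs that one recurrent class yields against fully mixed stationary strategies.

*Keywords:* Approachability, vector payoffs, bounded recall, automata, Markov chains.

## 1. Introduction

Blackwell (1956) asked when a player in a repeated game with vector payoffs can force the average payoff toward a given set. For closed convex sets he found a simple criterion: every mixed action of the opponent must have a reply whose expected payoff lies in the set. General sets were treated by Hou (1971) and Spinat (2002).

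Lehrer and Solan (2009) posed the same question for a player who has bounded recall, or who uses a finite automaton. Under either restriction, the closed sets that can be approached to any precision are those that contain a convex approachable set.

The hard part of their proof is the necessity of the convex set. They use Zorn's lemma to find a minimal closed set that is approachable with automata, and suppose that it is not convex. Because the state of the automaton is hidden, they track the opponent's posterior beliefs about it. They build two families of strategies indexed by these beliefs, make the estimates uniform in the belief, and combine the strategies in two layers of blocks of random length.

The proof given here needs none of these steps. All fully mixed stationary strategies of the opponent induce the same recurrent classes on the states of the automaton. In a fixed class, each such strategy $q$ yields a long-run payoff $g(q)$. By playing several of them one after another, the opponent obtains any convex combination of these payoffs. The convex hull of the points $g(q)$ therefore lies in the set approached, and its closure satisfies Blackwell's criterion by construction. The opponent never has to look at the play.

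For sufficiency, Lehrer and Solan restart an approaching strategy periodically, and have the player encode a clock in his own actions. We average over all restart times instead, so that no clock is needed. This idea is due to Schneider and Vodrahalli (2024), who used it for regret minimization. Lemma 1 below adapts it to vector payoffs.

The necessity argument also has relatives. Time-sharing between stationary strategies is standard in Markov decision theory. Velner (2012) studies finite-memory strategies in deterministic mean-payoff games through the convex hull of the cycle averages in a strongly connected component. Lehrer and Solan (2006) show that a closed set with no convex approachable subset is even excludable against bounded recall, where the opponent sees the memory, and they obtain partial results against automata. We claim no priority for arguments in the bounded-recall case. Our contribution is the direct argument for randomized automata with hidden states.

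Section 2 illustrates the idea. Section 3 gives the definitions and the theorem, Section 4 records bounds on the memory, and Section 5 contains the proofs.

## 2. An example

Consider the following game.

| | $L$ | $R$ |
|---|---|---|
| $U$ | $(1,0)$ | $(-1,0)$ |
| $D$ | $(0,-1)$ | $(0,1)$ |

Let $F$ be the union of the two segments that join the origin to $(1,0)$ and to $(0,1)$. Against $L$, the only expected payoff in $F$ is $(1,0)$. Against $R$, it is $(0,1)$. A closed convex approachable subset of $F$ would contain both points, so there is none.

Here is the informal reason why automata fail. Suppose that player 2 plays $L$ with probability close to 1 for a long period, and then $R$ with probability close to 1 for an equally long period. Once the automaton is in a recurrent class, its long-run response in the second period does not depend on the first. If it handles each period well on its own, the two averages are near $(1,0)$ and $(0,1)$. The overall average is then near $(\frac12,\frac12)$, which is far from $F$.

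## 3. The model and the main result

### 3.1. Repeated games with vector payoffs

Players 1 and 2 have finite action sets $I$ and $J$. The payoff function $v:I\times J\to\mathbb R^d$ is extended bilinearly to $\Delta(I)\times\Delta(J)$. Let $X$ be the convex hull of the payoffs, and let $M>0$ bound their Euclidean norms.

At stage $t$ the players simultaneously choose $i_t$ and $j_t$, using behavior strategies $\sigma$ and $\tau$ that may depend on all earlier actions. Write
$$\bar x_n=\frac1n\sum_{t=1}^n v(i_t,j_t),\qquad B(F,\delta)=\{x\in\mathbb R^d:\operatorname{dist}(x,F)\le\delta\}.$$
Target sets are taken to be nonempty.

**Definition 1.** A strategy $\sigma$ *approaches* $F$ if for all $\varepsilon,\eta>0$ there is $N$ such that, for every $\tau$,
$$\mathbf P_{\sigma,\tau}\Big(\sup_{n\ge N}\operatorname{dist}(\bar x_n,F)\ge\varepsilon\Big)<\eta .$$
The set $F$ is *approachable* if some strategy approaches it.

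For $q\in\Delta(J)$ let $H(q)=\{v(p,q):p\in\Delta(I)\}$, a compact set. The only game-theoretic result we use is the following one, which concerns unrestricted strategies.

**Blackwell's theorem** (Blackwell, 1956; see also Perchet, 2013, Theorems 1.1 and 1.3). *A closed convex set $C$ is approachable if and only if*
$$C\cap H(q)\neq\emptyset\quad\text{for every }q\in\Delta(J).\tag{$*$}$$
*In that case there is a strategy $\sigma_0$, depending only on the current average payoff, with $\mathbf E_{\sigma_0,\tau}[\operatorname{dist}(\bar x_n,C)]\le 2M/\sqrt n$ for all $n$ and $\tau$.*

The main theorem needs only the sufficiency of $(*)$. The rest is used for the bounds in Section 4.

### 3.2. Strategies with bounded memory

A strategy has *$k$-bounded recall* if its mixed action is a fixed function of the last $k$ action pairs. The function may not depend on the stage. A fixed virtual history supplies the action pairs with nonpositive indices.

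An *automaton* has finitely many states and a random initial state. In state $s$ it draws an action from a distribution $\alpha_s\in\Delta(I)$. If the pair $(i,j)$ is then played, it moves to state $s'$ with probability $\beta(s'\mid s,i,j)$. Player 2 does not observe the state.

**Definition 2.** A set $F$ is *approachable with bounded recall* (respectively, *with automata*) if, for each $\delta>0$, some bounded-recall strategy (respectively, some automaton) approaches $B(F,\delta)$.

### 3.3. The main result

**Theorem 1** (Lehrer and Solan, 2009). *For a closed set $F\subseteq\mathbb R^d$ the following are equivalent.*

1. *$F$ has a convex approachable subset.*
2. *$F$ is approachable with bounded recall.*
3. *$F$ is approachable with automata.*

**Remark 1.** Statements 2 and 3 do not distinguish a set from its closure. For an arbitrary set, the theorem thus holds with the closure of $F$ in statement 1. Closedness, which Lehrer and Solan specify in their abstract and in their Lemma 3, cannot simply be dropped. If all payoffs are $0$, then $F=\{1/n:n\ge1\}$ satisfies 2 and 3 but not 1.

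**Remark 2.** Our bounded-recall strategy uses only the past actions of player 2, which are observed in the model of Theorem 1. We do not treat the variant, mentioned in a remark of Lehrer and Solan, in which only payoffs are observed.

## 4. Implications: The size of the memory

Lehrer and Solan supplement Theorem 1 with two quantitative bounds, their Theorems 2 and 3. We record them with explicit constants. In both, $F$ is any set with a convex approachable subset.

**Corollary 1.** *For each $k\ge1$, some $k$-bounded-recall strategy approaches $B(F,2M/\sqrt k)$.*

**Corollary 2.** *Let $c=|I|\,|J|$. For each $k\ge1$, some automaton with at most $k^c$ states approaches $B(F,2M/\sqrt k)$. Thus $n$ states give precision $O(n^{-1/(2c)})$.*

These are the bounds behind their applications to regret and to adaptive learning.

## 5. Proofs

The theorem follows from two lemmas, one for each direction.

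**Lemma 1.** *Let $C$ be convex, and suppose that a strategy $\sigma$ satisfies $\mathbf E_{\sigma,\tau}[\operatorname{dist}(\bar x_k,C)]\le\delta$ for every $\tau$. Then some $k$-bounded-recall strategy approaches $B(C,\delta)$.*

**Lemma 2.** *If an automaton approaches a closed set $G$, then $G\cap X$ contains a compact convex set that satisfies $(*)$.*

*Proof of Theorem 1.* $(1\Rightarrow2)$ Let $\sigma$ approach a convex set $C\subseteq F$. Since payoffs are bounded, $\sup_\tau\mathbf E_{\sigma,\tau}[\operatorname{dist}(\bar x_k,C)]\to0$ as $k\to\infty$. So Lemma 1 applies to each $\delta>0$ for large $k$, and $B(C,\delta)\subseteq B(F,\delta)$.

$(2\Rightarrow3)$ Take the last $k$ action pairs as the state of the automaton.

$(3\Rightarrow1)$ For each $n$, Lemma 2 gives a compact convex set $C_n\subseteq B(F,1/n)\cap X$ that satisfies $(*)$. By Blaschke's selection theorem, the nonempty compact convex subsets of $X$ form a compact space in the Hausdorff metric. Let $C$ be the limit of a subsequence of $(C_n)$. Then $C\subseteq F$, because $F$ is closed. Also $C$ meets each compact set $H(q)$, because every $C_n$ does. By Blackwell's theorem, $C$ is approachable. ∎

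### 5.1. Proof of Lemma 1

For a word $w$ of $m\ge0$ actions of player 2, let $f(w)\in\Delta(I)$ be the distribution of $i_{m+1}$ when $\sigma$ faces the fixed sequence $w$. Against any fixed sequence $j_1,\dots,j_k$, the expectation of $\bar x_k$ is
$$\frac1k\sum_{t=1}^k v\big(f(j_1,\dots,j_{t-1}),j_t\big)\in B(C,\delta).\tag{1}$$
The inclusion follows from Jensen's inequality for the convex function $\operatorname{dist}(\cdot,C)$.

Fix any virtual history. At stage $t$, let player 1 use the mixed action
$$p_t=\frac1k\sum_{r=t-k+1}^{t}f(j_r,\dots,j_{t-1}),$$
where $r=t$ gives the empty word. This strategy has $k$-bounded recall.

Fix a play, and for $r\le t<r+k$ put
$$a_{r,t}=\frac1k\, v\big(f(j_r,\dots,j_{t-1}),j_t\big).$$
Summing over $r$ gives $v(p_t,j_t)$. Summing over $t$ gives a point $y_r$, which lies in $B(C,\delta)$ by (1). Hence $\sum_{t=1}^n v(p_t,j_t)$ and $\sum_{r=1}^n y_r$ differ only in terms $a_{r,t}$ with $r\le0<t$ or $r\le n<t$. There are fewer than $k^2$ such terms, each of norm at most $M/k$. Since $B(C,\delta)$ is convex, on every play
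$$\operatorname{dist}\Big(\frac1n\sum_{t=1}^n v(p_t,j_t),\,B(C,\delta)\Big)\le\frac{kM}{n}.\tag{2}$$

Under any $\tau$, the vectors $v(i_t,j_t)-v(p_t,j_t)$ are martingale differences of norm at most $2M$. The Azuma–Hoeffding inequality, applied to each coordinate, gives
$$\mathbf P\Big(\Big\|\bar x_n-\frac1n\sum_{t=1}^n v(p_t,j_t)\Big\|\ge\varepsilon\Big)\le 2d\,e^{-n\varepsilon^2/(8dM^2)}.\tag{3}$$
This bound is summable in $n$ and independent of $\tau$. Together with (2), it shows that the strategy approaches $B(C,\delta)$. ∎

### 5.2. Proof of Lemma 2

Let $Q$ be the set of $q\in\Delta(J)$ with full support, and let $s_t$ be the state of the automaton at stage $t$.

**Step 1** *(One recurrent class).* If player 2 plays $q\in Q$ at every stage, then $(s_t)$ is a Markov chain with transition probabilities
$$P_q(s,s')=\sum_{i,j}\alpha_s(i)\,q(j)\,\beta(s'\mid s,i,j).$$
Which transitions have positive probability does not depend on $q\in Q$, so neither do the recurrent classes. A finite chain eventually enters a recurrent class. We can therefore fix a recurrent class $S$ and a stage $t_0$ such that the event $A=\{s_{t_0}\in S\}$ has positive probability under every $q\in Q$.

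Let $\pi_q$ be the invariant distribution of $P_q$ on $S$, and put
$$g(q)=v\Big(\sum_{s\in S}\pi_q(s)\alpha_s,\;q\Big)\in H(q).$$
From a starting state in $S$, the triples $(s_t,i_t,j_t)$ form an irreducible chain on $\{(s,i,j):s\in S,\ \alpha_s(i)>0\}$, with invariant distribution $\pi_q(s)\alpha_s(i)q(j)$. The ergodic theorem for finite irreducible chains (Norris, 1997, Theorem 1.10.2) says that time averages converge almost surely to averages under the invariant distribution. Thus
$$\text{against } q,\text{ from every state in } S,\text{ the average payoff tends to } g(q)\text{ a.s.}\tag{4}$$

**Step 2** *(Convex combinations lie in $G$).* Let $z=\sum_{\ell=1}^m\lambda_\ell\, g(q_\ell)$, where $q_\ell\in Q$, $\lambda_\ell>0$ and $\sum_\ell\lambda_\ell=1$. Split the first $n$ stages into $m$ consecutive blocks of lengths $\lambda_\ell n+O(1)$. Let $\tau_n$ play $q_\ell$ throughout block $\ell$, and $q_m$ after stage $n$. Write $\mathbf P_n$ for the law of the states and actions under $\tau_n$.

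For large $n$, stage $t_0$ lies in the first block, so $\mathbf P_n(A)$ is a positive constant. On $A$, the state stays in $S$ from stage $t_0$ on. By the Markov property, (4) then applies to each block, once the first $t_0-1$ stages of the game are discarded. Since $S$ is finite, the resulting convergence in probability is uniform over the state in which the block begins. Hence, for every $\varepsilon>0$,
$$\mathbf P_n\big(\|\bar x_n-z\|<\varepsilon\ \big|\ A\big)\to1 .$$
On the other hand, the number $N$ in Definition 1 does not depend on $\tau$, so
$$\mathbf P_n\big(\operatorname{dist}(\bar x_n,G)<\varepsilon\big)\to1 .$$
For large $n$ the two events intersect, and so $\operatorname{dist}(z,G)<2\varepsilon$. As $\varepsilon$ is arbitrary and $G$ is closed, $z\in G$.

**Step 3** *(The convex set).* Let $C$ be the closed convex hull of $g(Q)$. By Step 2, $C\subseteq G\cap X$. The set of $q$ for which $C$ meets $H(q)$ contains $Q$. It is also closed, being a projection of the compact set $\{(p,q):v(p,q)\in C\}$. Since $Q$ is dense in $\Delta(J)$, the set $C$ satisfies $(*)$. ∎

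### 5.3. Proofs of the corollaries

Let $C$ be the closure of a convex approachable subset of $F$, let $\sigma_0$ be Blackwell's strategy for $C$, and put $\delta=2M/\sqrt k$. Then $B(C,\delta)\subseteq B(F,\delta)$, and Corollary 1 is Lemma 1 with $\sigma=\sigma_0$.

For Corollary 2 we use the counting argument of Lehrer and Solan. Restart $\sigma_0$ every $k$ stages. It suffices to store how often each action pair has occurred in the current block, which takes at most $k^c$ states. By Jensen's inequality, the conditional expectation of each block's average payoff, given the earlier blocks, lies in the convex set $B(C,\delta)$. The block averages minus these expectations are martingale differences of norm at most $2M$. They obey the bound in (3), with blocks in place of stages. Finally, an unfinished block changes $\bar x_n$ by at most $2kM/n$. So the automaton approaches $B(C,\delta)$. ∎
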